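# A Cramér–Wold Device for Hilbert Space Valued Functions of Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper proves that a process obeying the central limit theorem for all real functions below a given envelope also obeys it for all Hilbert space valued functions below that envelope. No Markov, mixing, stationarity or variance condition is needed. Tail bounds and the law of the iterated logarithm transfer in the same way. Conversely, a countable, uniformly bounded class of functions always inherits the uniform central limit theorem from the scalar one if and only if it lies in a ball of a reproducing kernel Hilbert space with bounded kernel.

*Keywords:* Central limit theorem, Hilbert space, Markov chains, Grothendieck's inequality

## 1. Introduction

Let $(X_t)_{t\ge1}$ be a stochastic process on a state space $\mathbb X$, and suppose that $n^{-1/2}\sum_{t=1}^n[f(X_t)-\int f\,d\pi]$ is asymptotically normal for every real function $f$ with $|f|\le W$. Most central limit theorems (CLTs) for Markov chains have this form [9]. The Cramér–Wold device extends any such theorem to functions with values in $\mathbb R^d$. In infinite dimensions the device does not give tightness, so Hilbert space CLTs have been proved separately for each kind of dependence. See Merlevède *et al.* [15] for strongly mixing sequences, Chen [2] for Harris chains, and Stachurski [18] for geometrically ergodic chains under easily checked conditions.[^1] Some scalar criteria do fail in Hilbert space [8].

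In this paper we show that, for theorems of the form above, no separate argument is needed. The scalar CLT for all $|f|\le W$ implies the CLT for every Hilbert space valued $T$ with $\|T\|\le W$, whatever the process. We also determine how far this principle extends. It holds only in Banach spaces isomorphic to Hilbert space, and only for those function classes that factor through a Hilbert space. For the empirical distribution function in the supremum norm, the worst-case loss is exactly a factor of order $\log n$.

The proof is related to Grothendieck's inequality [16], which also underlies the covariance bound for strongly mixing Hilbert space valued variables in [6]. Qualitative versions of our tail inequality can be drawn from Maurey's factorization theory [13]. We give a direct proof with explicit constants, and combine it with a gliding hump argument that needs only convergence in distribution. Earlier reductions to low dimensions rely on more structure, such as the martingale property [10] or fourth moment bounds [5].

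[^1]: For an application of the last result to goodness of fit testing, see [12].

## 2. Set Up

Throughout, $\mathbb X$ is a measurable space, functions on $\mathbb X$ are measurable, and $\mathcal H$ is a real separable Hilbert space. For $T\colon\mathbb X\to\mathcal H$, the symbol $\|T\|$ denotes the function $x\mapsto\|T(x)\|$. We fix $W\colon\mathbb X\to[1,\infty)$, and let $L_W$ be the Banach space of real functions $f$ for which the norm $\sup|f|/W$ is finite.

A *random signed measure* is a difference $\nu=\nu^+-\nu^-$ of two kernels from the underlying probability space to $\mathbb X$, with $\nu^\pm(W)<\infty$ at every sample point. We write $\nu(f)$ for $\int f\,d\nu$ and $\nu(T)$ for the Bochner integral. The leading example is
$$\nu_n(f)=n^{-1/2}S_n(f),\qquad S_n(f):=\sum_{t=1}^n[f(X_t)-\pi(f)],\tag{1}$$
where $(X_t)$ is any process and $\pi$ is a probability with $\pi(W)<\infty$. We say that *the CLT holds for $f$* if $\nu_n(f)$ converges in distribution to $N(0,\sigma^2(f))$ for some $\sigma(f)\ge0$. The centered Gaussian law on $\mathcal H$ with covariance operator $C$ is written $N(0,C)$.

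A process $(X_t)_{t\in\mathbb Z}$ is called *hidden Markov* if there is a stationary, irreducible, aperiodic Markov chain $(Z_t)$ on a countable set such that, given this chain, the $X_t$ are independent and the law of $X_t$ depends only on the value of $Z_t$. For such a process, $\pi$ in (1) is the law of $X_1$.

## 3. Main Results

Let $(\nu_n)$ be any sequence of random signed measures. Our only hypothesis is the scalar limit theorem.

**Assumption 3.1.** For every $f\in L_W$, the real random variables $\nu_n(f)$ converge in distribution.

No uniformity in $f$ is required, and $\nu_n(f)$ need not have any moments.

**Theorem 3.1.** *Let assumption 3.1 hold. If $T\colon\mathbb X\to\mathcal H$ and $\|T\|\in L_W$, then $\nu_n(T)$ converges in distribution in $\mathcal H$. If the scalar limits are $N(0,\sigma^2(f))$, then the limit is $N(0,C)$, where $\langle h,Ch\rangle=\sigma^2(\langle h,T\rangle)$.*

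It would not be enough to assume convergence for the projections $\langle h,T\rangle$. To see this, take $\mathbb X=\mathbb N$, $\nu_n=\delta_n$ and $(T(n))$ orthonormal.

Theorem 3.1 rests on an inequality that does not use assumption 3.1.

**Theorem 3.2.** *If $T\colon\mathbb X\to\mathcal H$, $\|T\|\in L_W$ and $s\ge0$, then*
$$\mathbb P\Big\{\sup_n\|\nu_n(T)\|>24s\Big\}\le4\sup_{|f|\le\|T\|}\mathbb P\Big\{\sup_n|\nu_n(f)|>s\Big\}.\tag{2}$$
*The same is true with $\limsup_n$ in place of $\sup_n$ on both sides.*

Since terms of the sequence may repeat, (2) also covers a single random signed measure, or finitely many.

**Corollary 3.1.** *In the setting of (1), suppose that the CLT holds for all $f\in L_W$. Let $T$ and $C$ be as in theorem 3.1, and put $a_n:=(2n\log\log n)^{1/2}$.*

*(i) If $\limsup_n|S_n(f)|/a_n=\sigma(f)$ a.s. for each $f\in L_W$, then $\limsup_n\|S_n(T)\|/a_n=\lambda^{1/2}$ a.s., where $\lambda$ is the largest eigenvalue of $C$.*

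*(ii) If the weak invariance principle holds for every finite vector of functions in $L_W$, then it holds for $T$ in $C([0,1],\mathcal H)$.*

For dynamical systems and for chains that are not irreducible, the CLT is typically available only for regular functions. The principle extends to this case.

**Corollary 3.2.** *Let $\mathbb X=\mathbb R^d$ and $0<\beta<1$. If $\nu_n(f)$ converges in distribution for every bounded $\beta$-Hölder real function $f$, then $\nu_n(T)$ converges in distribution for every bounded $\beta$-Hölder map $T\colon\mathbb R^d\to\mathcal H$.*

We now state the converse, taking $W=1$. Let $\mathcal G$ be a countable class of functions $g\colon\mathbb X\to[-1,1]$, and put $\|\nu\|_{\mathcal G}:=\sup_{g\in\mathcal G}|\nu(g)|$. Call $\mathcal G$ *Hilbertian* if there are a separable Hilbert space $\mathcal H$, a bounded map $T\colon\mathbb X\to\mathcal H$ and vectors $h_g$ with
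$$g=\langle h_g,T\rangle\quad\text{and}\quad\|h_g\|\le1\qquad(g\in\mathcal G).$$
This says that $\mathcal G$ lies in the unit ball of the reproducing kernel Hilbert space of the bounded kernel $\langle T(x),T(y)\rangle$.

**Theorem 3.3.** *The following are equivalent.*

*(a) $\mathcal G$ is Hilbertian.*

*(b) Whenever $(\nu_n)$ satisfies assumption 3.1, $(\nu_n(g))_{g\in\mathcal G}$ converges in distribution in $\ell_\infty(\mathcal G)$.*

*(c) Whenever $(X_t)$ is hidden Markov and the CLT holds for all $f\in L_2(\pi)$, the measures (1) satisfy $\|\nu_n\|_{\mathcal G}=O_P(1)$.*

**Corollary 3.3.** *If a separable Banach space $B$ is not isomorphic to a Hilbert space, then there are a hidden Markov process and a bounded $B$-valued $T$ such that the CLT holds for all $f\in L_2(\pi)$, but $\|\nu_n(T)\|$ is not bounded in probability.*

### 3.1. Examples

*Markov chains.* In [18] the chain is geometrically ergodic and $\|T\|^2\le m_0+m_1V^\gamma$, where $\pi(V)<\infty$ and $\gamma<1$. Then $W:=1+\|T\|$ has a moment of order greater than two, so the scalar CLT holds on $L_W$ from every starting point [9, Corollary 2]. Theorem 3.1 therefore recovers the result of [18]. In the same way, every criterion in [9, Theorems 1 and 9] holds with $\|T\|$ in place of $|f|$. These include $\|T\|^2\le V$ for a geometric drift function $V$, and the conditions for polynomially ergodic chains.

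*Particle filters.* Consider the standard $n$-particle approximation $\eta^n$ of a Feynman–Kac distribution $\eta$ at a fixed time, with potentials bounded above and away from zero. The CLT holds for $\nu_n=\sqrt n(\eta^n-\eta)$ and every bounded $f$ [4, chapter 9]. It therefore holds for every bounded $\mathcal H$-valued function, and in particular for mean embeddings with bounded kernels.

*Concentration.* Let $(X_t)$ have strong mixing coefficients $\alpha(n)\le e^{-cn}$ for some $c>0$, and let $\|T\|\le1$. For $n\ge4$ and $s>0$,
$$\mathbb P\Big\{\Big\|\sum_{t=1}^n[T(X_t)-\mathbb ET(X_t)]\Big\|>s\Big\}\le8\exp\Big(-\frac{c's^2}{n+s\log n\log\log n}\Big),$$
where $c'>0$ depends only on $c$. For real $T$, with 2 in place of 8, this is [14, Theorem 1]. The general case follows from (2).

*Empirical distribution functions.* Let $\mathbb X=\mathbb R$, let $F$ be the distribution function of $\pi$, and let $F_n$ be the empirical distribution function. As in [18], take $T(x)=\mathbb 1_{[x,\infty)}\in L_2(\mu)$ for a probability $\mu$. If the CLT holds for bounded functions, then $\sqrt n(F_n-F)$ is asymptotically Gaussian in $L_2(\mu)$. The supremum norm behaves differently.

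**Proposition 3.1.** *If the CLT holds for all bounded $f$, then $\sup|F_n-F|=O_P(n^{-1/2}\log n)$. There is a hidden Markov process with uniform marginal on $[0,1]$ such that the CLT holds for all $f\in L_2(\pi)$ and, for infinitely many $n$,*
$$\mathbb P\Big\{\sup|F_n-F|\ge\frac{\log n}{60\sqrt n}\Big\}\ge\frac16 .$$

## 4. Proof of theorems 3.1 and 3.2

The first lemma replaces the linear projections of the classical device by a random nonlinear one. A Gaussian projection of $T$ detects $\|\nu(T)\|$ but is not dominated by $\|T\|$. We truncate it, regard the discarded part as a new Hilbert space valued function, and repeat. The idea of iterated truncation comes from [3] and from proofs of Grothendieck's inequality (see [1, 16]).

**Lemma 4.1.** *Given $T\colon\mathbb X\to\mathcal H$, there are a probability space $(\Xi,Q)$ and a jointly measurable real function $(\xi,x)\mapsto f_\xi(x)$ such that $|f_\xi|\le\|T\|$ for all $\xi$, and*
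$$Q\big\{\xi:|\nu(f_\xi)|\ge\|\nu(T)\|/24\big\}\ge1/4$$
*for every nonrandom finite signed measure $\nu$ with $|\nu|(\|T\|)<\infty$.*

*Proof.* Put $w:=\|T\|$. Let $\Gamma$ be the law of an i.i.d. standard normal sequence $z=(z_i)$, and let $Z$ be standard normal with density $\varphi$.

Let $U$ be any map from $\mathbb X$ into a separable Hilbert space with $\|U\|\le w$. Fix an orthonormal basis $(e_i)$ of that space and set
$$G(z,x):=\sum_iz_i\langle e_i,U(x)\rangle,$$
with $G:=0$ where the series diverges. Then $G$ is jointly measurable and odd in $z$, and $G(\cdot,x)$ has law $N(0,\|U(x)\|^2)$. For $\nu$ as in the lemma, the series converges in $L_1(\Gamma\otimes|\nu|)$ by dominated convergence. Hence $\nu(G):=\int G(\cdot,x)\nu(dx)$ has law $N(0,\|\nu(U)\|^2)$.

Let $b(z,x)$ be the point of $[-3w(x),3w(x)]$ nearest to $G(z,x)$, and define
$$U'(x):=30\,[G(\cdot,x)-b(\cdot,x)]\in L_2(\Gamma).$$
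We have $\|U'\|\le w$, because
$$\mathbb E(|Z|-3)_+^2\le2\varphi(3)\int_0^\infty u^2e^{-3u}\,du=\frac{4\varphi(3)}{27}<\frac1{900}.$$
By Fubini's theorem and separability of $L_2(\Gamma)$, the map $U'$ is measurable and $\nu(U')=30[\nu(G)-\nu(b)]$.

Now put $T_0:=T$ and $T_{k+1}:=T_k'$, and let $G_k$ and $b_k$ be the functions associated with $T_k$. Let $Q$ be the law of a sequence $\xi=(\xi_k)_{k\ge0}$ of independent draws from $\Gamma$, and set
$$f_\xi(x):=\frac16\sum_{k\ge0}2^{-k}b_k(\xi_k,x).$$
Then $|f_\xi|\le w$, and the construction does not involve $\nu$.

Fix $\nu$ and put $c_k:=\|\nu(T_k)\|$. We may assume that $c_0>0$. Since $c_k\le|\nu|(w)$ for all $k$, some index $k$ maximizes $2^{-k}c_k$. For this index,
$$2^{-k}c_k\ge c_0\quad\text{and}\quad c_{k+1}\le2c_k.$$
We have $\Gamma\{|\nu(G_k)|\ge c_k/2\}=\mathbb P\{|Z|\ge1/2\}>0.6$, while Chebyshev's inequality gives
$$\Gamma\{|\nu(G_k)-\nu(b_k)|>c_k/4\}\le\frac{16\,c_{k+1}^2}{900\,c_k^2}<0.1.$$
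Hence $\Gamma\{|\nu(b_k)|\ge c_k/4\}\ge1/2$.

Write $\nu(f_\xi)=Y+Y'$, where $Y$ is the contribution of the $k$-th term. We have shown that $Q\{|Y|\ge c_0/24\}\ge1/2$. Moreover, $Y$ is symmetric and independent of $Y'$, so $Y+Y'$ and $-Y+Y'$ have the same law. At least one of these two has modulus no less than $|Y|$, and the lemma follows. □

*Proof of theorem 3.2.* Fix a sample point at which $\|\nu_n(T)\|>24s$ for some $n$. By lemma 4.1, $Q\{\sup_n|\nu_n(f_\xi)|>s\}\ge1/4$ at this point. Fubini's theorem gives
$$\mathbb P\Big\{\sup_n\|\nu_n(T)\|>24s\Big\}\le4\int\mathbb P\Big\{\sup_n|\nu_n(f_\xi)|>s\Big\}\,Q(d\xi),\tag{3}$$
which implies (2).

If $\limsup_n\|\nu_n(T)\|>24s$, then for some $s'>s$ infinitely many of the sets $\{\xi:|\nu_n(f_\xi)|\ge s'\}$ have measure at least $1/4$. So does the set of $\xi$ lying in infinitely many of them, and we integrate as before. □

Next we show that assumption 3.1 forces some uniformity in $f$. Put
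$$\phi_n(f):=\mathbb E\min\{|\nu_n(f)|,1\}\qquad(f\in L_W).$$
Each $\phi_n$ is even and subadditive. It is also continuous under pointwise convergence dominated by a multiple of $W$, and hence norm continuous.

**Lemma 4.2.** *Under assumption 3.1, $\sup_n\sup_{|f|\le\delta W}\phi_n(f)\to0$ as $\delta\downarrow0$. Moreover, for each $\varepsilon>0$ there is a $K$ such that $\mathbb P\{\|\nu_n(U)\|>K\}\le\varepsilon$ for all $n$ and all maps $U$ into a separable Hilbert space with $\|U\|\le W$.*

*Proof.* The closed sets $\{f:\sup_n\phi_n(f/m)\le\varepsilon\}$, $m\in\mathbb N$, cover $L_W$, because each sequence $(\nu_n(f))$ is tight. By Baire's theorem one of them contains a ball. Subadditivity then gives $\sup_n\phi_n\le2\varepsilon$ on a ball about the origin, proving the first claim. The second follows from (2) and the bound $\mathbb P\{|\nu_n(f)|>s\}\le\phi_n(f/s)$. □

The next proof adapts the classical argument for Nikodym's convergence theorem (see [7, chapter I]).

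**Lemma 4.3.** *Under assumption 3.1, if $w_j\le W$ and $w_j\downarrow0$ pointwise, then*
$$\sup_n\sup_{|f|\le w_j}\phi_n(f)\to0\qquad(j\to\infty).$$

*Proof.* By assumption, $\phi(f):=\lim_n\phi_n(f)$ exists for every $f\in L_W$. Let $(h_j)_{j\ge1}$ be functions with disjoint supports and $|h_j|\le W$.

*Step 1: $\phi(h_j)\to0$.* Apply lemma 4.2 to $U:=(h_j)_{j\ge1}\colon\mathbb X\to\ell_2$. For every finite nonempty set $J$ of indices, the Cauchy–Schwarz inequality gives
$$\frac1{|J|}\sum_{j\in J}\phi_n(h_j)\le\varepsilon+K|J|^{-1/2}.$$
The same bound holds for $\phi$, so only finitely many $j$ satisfy $\phi(h_j)>2\varepsilon$.

*Step 2: $\sup_n\phi_n(h_j)\to0$.* If not, then after passing to a subsequence there are $\varepsilon>0$ and indices $n_j$ with $\phi_{n_j}(h_j)>\varepsilon$ for all $j$. For fixed $n$ we have $\phi_n(h_j)\to0$, so $n_j\to\infty$. We can thin the sequence of pairs $(n_j,h_j)$ and relabel it so that
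$$\phi(h_j)<\varepsilon2^{-j-2}\quad\text{and}\quad\phi_{n_i}(h_j)<\varepsilon2^{-j-2}\qquad(i\ne j).$$
Indeed, suppose that $j-1$ pairs have been chosen. Every sufficiently late pair meets the bounds on $\phi(h_j)$ and on $\phi_{n_i}(h_j)$ for $i<j$, by step 1 and dominated convergence. It also meets the bounds on $\phi_{n_j}(h_i)$ for $i<j$, because $\phi_n(h_i)\to\phi(h_i)<\varepsilon2^{-i-2}$.

Let $h:=\sum_{j\text{ even}}h_j$, which lies in $L_W$. By subadditivity and continuity, $\phi_{n_i}(h)\le\varepsilon/4$ for odd $i$ and $\phi_{n_i}(h)\ge3\varepsilon/4$ for even $i$. This contradicts the existence of $\phi(h)$.

*Step 3: if $A_j\downarrow\emptyset$, then $\sup_n\sup_{|f|\le W\mathbb 1_{A_j}}\phi_n(f)\to0$.* Otherwise there is an $\varepsilon>0$ such that for every $j$ we can find $n$ and $|f|\le W\mathbb 1_{A_j}$ with $\phi_n(f)>\varepsilon$. By continuity, $\phi_n(f\mathbb 1_{A_j\setminus A_{j'}})>\varepsilon$ for some $j'>j$. Starting again from $j'$ and repeating, we obtain disjointly supported functions that contradict step 2.

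Finally, fix $\delta>0$ and take $A_j:=\{w_j>\delta W\}$. Any $f$ with $|f|\le w_j$ is the sum of $f\mathbb 1_{A_j}$ and a function bounded by $\delta W$. Step 3 and lemma 4.2 complete the proof. □

*Proof of theorem 3.1.* By scaling we may assume that $\|T\|\le W$. Let $\Pi_d$ be the projection onto the first $d$ vectors of an orthonormal basis of $\mathcal H$. Put $R_d:=T-\Pi_dT$ and $w_d:=\|R_d\|$, so that $w_d\downarrow0$ pointwise. For $0<s<1$, theorem 3.2 and lemma 4.3 give
$$\sup_n\mathbb P\{\|\nu_n(R_d)\|>24s\}\le\frac4s\sup_n\sup_{|f|\le w_d}\phi_n(f)\to0\qquad(d\to\infty).$$
For each $d$, the classical Cramér–Wold device shows that $\nu_n(\Pi_dT)$ converges in distribution. The laws of $\nu_n(T)$ are therefore Cauchy in the Prokhorov metric, which is complete. If $Y$ has the limit law, then $\langle h,Y\rangle$ has the limit law of $\nu_n(\langle h,T\rangle)$. This gives the last claim. □

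*Proof of corollary 3.1.* Keep the notation of the last proof. Letting $n\to\infty$ in lemma 4.3 shows that $s_d:=\sup_{|f|\le w_d}\sigma(f)\to0$.

For (i), the second form of theorem 3.2 gives $\limsup_n\|S_n(R_d)\|/a_n\le24s_d$ a.s. Applying the scalar law to $\langle h,T\rangle$, for $h$ in finer and finer finite nets of the unit sphere of $\Pi_d\mathcal H$, gives $\limsup_n\|S_n(\Pi_dT)\|/a_n\le\lambda^{1/2}$ a.s. Letting $d\to\infty$ proves the upper bound. For the lower bound, take $h$ to be a leading unit eigenvector of $C$.

For (ii), apply (3) to $R_d$ and the measures $n^{-1/2}S_k$, $k\le n$. The functions $f_\xi$ do not depend on $n$. Fatou's lemma, the scalar invariance principle and the maximal inequality for Brownian motion then give, for $s>0$,
$$\limsup_n\mathbb P\Big\{\max_{k\le n}\|S_k(R_d)\|>24s\sqrt n\Big\}\le4s_d^2/s^2.$$
As before, the laws of the polygonal partial sum processes are Cauchy. Every projection of the limit by $\Pi_d$ is a Brownian motion, and hence so is the limit. □

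*Proof of corollary 3.2.* For $j\ge0$ let $\eta_j$ be the $N(0,4^{-j}I)$ density, and let $\eta_{-1}:=0$. Put
$$k_j:=2^{-j\beta}(\eta_j+\eta_{j-1}),\qquad U(j,\cdot):=2^{j\beta}(\eta_j-\eta_{j-1})*T.$$
The map $U$ is bounded on $\mathbb Y:=\mathbb Z_+\times\mathbb R^d$, since $\|\eta_j*T-T\|=O(2^{-j\beta})$ uniformly.

For bounded $u$ on $\mathbb Y$, let $Ku:=\sum_jk_j*u(j,\cdot)$. The $j$-th term has supremum $O(2^{-j\beta})$ and Lipschitz constant $O(2^{j(1-\beta)})$, so $Ku$ is bounded and $\beta$-Hölder. As $K$ is a bounded positive kernel, the maps $u\mapsto\nu_n(Ku)$ are random signed measures on $\mathbb Y$. They satisfy assumption 3.1 with envelope 1.

The series for $KU$ telescopes to $\lim_j\eta_j*\eta_j*T=T$. Now apply theorem 3.1 to $U$. □

## 5. Proof of theorem 3.3

If $\mathcal G$ is Hilbertian, then $y\mapsto(\langle h_g,y\rangle)_{g\in\mathcal G}$ is a bounded linear map from $\mathcal H$ to $\ell_\infty(\mathcal G)$. Thus (a) implies (b) by theorem 3.1, and (b) clearly implies (c).

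For the remaining implication, we first find random measures that are small on each fixed function but large on $\mathcal G$. We then build them into a stationary process.

**Lemma 5.1.** *If $\mathcal G$ is not Hilbertian, then there are a probability $\pi$, integers $D_k\ge1$, positive numbers $s_k\to\infty$, and symmetric random signed measures $\rho_k$ $(k\ge1)$, each taking finitely many values, such that*
$$\rho_k(\mathbb X)=0,\qquad|\rho_k|\le D_k\pi,\qquad\|\rho_k\|_{\mathcal G}\ge s_k\tag{4}$$
*at every sample point, and*
$$\sum_k\mathbb E\rho_k(f)^2\le\pi(f^2)\qquad(f\in L_2(\pi)).\tag{5}$$

*Proof.* For a finite real matrix $A$, let $\gamma_2(A)$ be the least $K$ such that $A_{ij}=\langle h_i,y_j\rangle$ for Euclidean vectors with $\|h_i\|\le1$ and $\|y_j\|\le K$. We use the duality formula
$$\gamma_2(A)=\max\sum_{i,j}u_iv_jO_{ij}A_{ij},\tag{6}$$
where the maximum is over unit vectors $u,v$ and matrices $O$ of operator norm at most one [11, Theorem 9].

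Suppose that $\gamma_2\le K$ on all finite submatrices of $(g(x))_{g\in\mathcal G,x\in\mathbb X}$. Tychonoff's theorem, applied to the Gram matrices of the factorizations, yields a positive semidefinite kernel on the disjoint union of $\mathcal G$ and $\mathbb X$. This kernel provides vectors with $\|h_g\|\le1$, $\|T(x)\|\le K$ and $\langle h_g,T(x)\rangle=g(x)$. After projection onto the closed span of the countably many $h_g$, the map $T$ is separably valued and weakly measurable, hence measurable. So $\mathcal G$ would be Hilbertian.

For each $k$ we can therefore choose $A=(g_i(x_j))$ with $\gamma_2(A)\ge1+k2^{k/2}$. Let $u,v,O$ attain (6), and put
$$\mu_k:=\sum_jv_j^2\delta_{x_j},\qquad r_i:=\sum_jO_{ij}v_j(\delta_{x_j}-\mu_k).$$
Each $r_i$ has total mass zero, and $|r_i|$ is bounded by a multiple of $\mu_k$. Since $O$ is a contraction,
$$\sum_ir_i(f)^2\le\mu_k\big((f-\mu_k(f))^2\big)\le\mu_k(f^2).$$
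Moreover,
$$a:=\Big(\sum_i\|r_i\|_{\mathcal G}^2\Big)^{1/2}\ge\sum_iu_ir_i(g_i)=\gamma_2(A)-\sum_iu_i\,\mu_k(g_i)\,(Ov)_i\ge k2^{k/2}.$$

For each $i$ with $\|r_i\|_{\mathcal G}>0$, let $\rho_k$ take each of the two values $\pm2^{-k/2}a\,r_i/\|r_i\|_{\mathcal G}$ with probability $\|r_i\|_{\mathcal G}^2/(2a^2)$. Then $\|\rho_k\|_{\mathcal G}\ge k$ and $\mathbb E\rho_k(f)^2\le2^{-k}\mu_k(f^2)$. It remains to take $\pi:=\sum_k2^{-k}\mu_k$, $s_k:=k$ and $D_k$ large enough. □

**Lemma 5.2.** *Let $\pi$, $D_k$, $s_k$ and $\rho_k$ have the properties listed in lemma 5.1, and put $n_k:=16^kD_k^2$. There is a hidden Markov process with marginal $\pi$ such that the CLT holds for all $f\in L_2(\pi)$ and*
$$\mathbb P\{\|\nu_{n_k}\|_{\mathcal G}\ge s_k-2\}\ge1/6\qquad\text{for all large }k.$$

*Proof.* For $k\ge1$ put
$$M_k:=4^kD_k,\qquad L_k:=D_kM_k,\qquad p_k:=M_k^{-2}.$$
Then $n_k=M_k^2$ and $p_kL_k=4^{-k}$. Also put $p_0:=1-\sum_{k\ge1}p_k>0$, $\rho_0:=0$ and $D_0=M_0=L_0:=1$.

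A *block* is generated in three steps. Draw a type $k\ge0$ with probability $p_k$. Draw a value $r$ from the law of $\rho_k$. Then draw $L_k$ independent observations from $\pi+r/D_k$, which is a probability by (4). The mean block length is $\ell=p_0+1/3\le4/3$.

Let $(X_t)_{t\in\mathbb Z}$ be the stationary concatenation of independent blocks. Its hidden state is $(k,r,j)$, where $j\le L_k$ is the position within the current block. This chain is irreducible, is aperiodic because $L_0=1$, and has stationary distribution $p_k\mathbb P\{\rho_k=r\}/\ell$. Since each $\rho_k$ is symmetric, $X_t$ has law $\pi$.

Let $f\in L_2(\pi)$ with $\pi(f)=0$, and let $Y$ be the sum of $f$ over a block. Given $(k,r)$, it has mean $M_kr(f)$ and variance at most $2L_k\pi(f^2)$. By (5),
$$\mathbb EY^2\le2\ell\,\pi(f^2)+\sum_{k\ge1}\mathbb E\rho_k(f)^2<\infty,$$
and $\mathbb EY=0$ by symmetry. The blocks that begin at or after time 1 are i.i.d., and $n/\ell+o(n)$ of them are complete by time $n$, almost surely. The incomplete blocks at the two ends contribute $O_P(1)$ to $S_n(f)$, because the sum of $|f|$ over the block covering a given time is finite and its law does not depend on that time. Anscombe's theorem now gives the CLT for $f$, with variance $\mathbb EY^2/\ell$.

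Let $E_k$ be the event that a block of type $k$ lies inside $\{1,\dots,n_k\}$. By the law of large numbers, the first $n_k/2$ of the i.i.d. blocks end by time $n_k$ with probability tending to one. Since $p_k=1/n_k$, it follows that
$$\liminf_k\mathbb P(E_k)\ge1-e^{-1/2}>1/3.$$

On $E_k$, consider the first such block. Condition on the positions and types of all blocks, on all observations outside this block, and on the unordered pair $\{r,-r\}$ containing its value of $\rho_k$. That value is then $\epsilon r$, where $\epsilon$ is a fair sign. Choose $g\in\mathcal G$ with $|r(g)|\ge s_k-1$. Under the conditioning,
$$\nu_{n_k}(g)=y+\epsilon\,r(g)+\zeta,$$
where $y$ is constant and $\zeta$ has mean zero and variance at most $L_k/n_k=4^{-k}$. For at least one of the two signs, $|y+\epsilon r(g)|\ge s_k-1$. Hence $|\nu_{n_k}(g)|\ge s_k-2$ with conditional probability at least $1/2-4^{-k}$, and the claim follows. □

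Lemmas 5.1 and 5.2 show that (c) fails whenever (a) fails, so theorem 3.3 is proved.

*Proof of corollary 3.3.* Let $\mathbb X$ be the unit ball of $B$, let $T$ be the identity, and let $\mathcal G$ be a countable norming set in the dual unit ball. Then $\|\nu_n(T)\|=\|\nu_n\|_{\mathcal G}$, so it suffices to show that $\mathcal G$ is not Hilbertian.

Suppose that $g=\langle h_g,U\rangle$ with $\|h_g\|\le1$ and $U$ bounded. After projecting, we may assume that the $h_g$ have dense span. Since every $g$ is linear, $U$ then extends to a bounded linear map on $B$. Also $\|x\|=\sup_g|g(x)|\le\|U(x)\|$. Thus $B$ is isomorphic to a Hilbert space, a contradiction. □

## 6. Proof of proposition 3.1

The upper bound uses the dyadic argument of Rademacher and Menshov, which Rio [17, chapter 7] applies under summable strong mixing.

Fix $n\ge2$ and let $q_i:=\inf\{y:F(y)\ge i/n\}$ for $1\le i<n$. List the distinct sets among $(-\infty,q_i)$ and $(-\infty,q_i]$ as $A_1\subset\dots\subset A_m$, where $m\le2n$, and put $A_0:=\emptyset$. By monotonicity,
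$$\sup|F_n-F|\le n^{-1/2}\max_i|\nu_n(A_i)|+1/n.$$

Let $J:=1+\lceil\log_2m\rceil$. For each $0\le l<J$, group the cells $A_i\setminus A_{i-1}$ into consecutive runs of length $2^l$, and let $\mathcal D$ consist of the unions of these runs. Each point lies in at most $J$ members of $\mathcal D$, and each $A_i$ is a disjoint union of at most $J$ members. The map $U_n:=J^{-1/2}(\mathbb 1_D)_{D\in\mathcal D}$ therefore satisfies
$$\|U_n\|\le1\quad\text{and}\quad\max_i|\nu_n(A_i)|\le J\|\nu_n(U_n)\|.$$
Lemma 4.2 gives $\|\nu_n(U_n)\|=O_P(1)$, which proves the upper bound.

For the lower bound we verify the hypotheses of lemma 5.2. Let $\pi$ be uniform on $[0,1]$, let $\mathcal G$ consist of the indicators of $(-\infty,y]$ for rational $y$, and let $\tau=6.28\ldots$ be the period of the sine function. Put $m_k:=2^{2^k}$ and $I_k:=\{j\in\mathbb N:m_{k-1}<j\le m_k\}$. Let $\rho_k$ have density
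$$x\mapsto\epsilon\sum_{j\in I_k}\sin\big(\tau j(x-\Theta)\big)$$
with respect to $\pi$. Here $\epsilon$ is a fair sign, and $\Theta$ is independent of $\epsilon$ and uniform on $\{i/(4m_k):0\le i<4m_k\}$.

The first two conditions in (4) hold with $D_k:=m_k$. The variables $\cos(\tau j\Theta)$ and $\sin(\tau j\Theta)$, $j\in I_k$, are orthogonal with second moment $1/2$. Since the sets $I_k$ are disjoint, (5) follows from Bessel's inequality.

Finally, put $\Phi_k(z):=\sum_{j\in I_k}\cos(\tau jz)/(\tau j)$. Then
$$\rho_k([0,y])=\epsilon\,[\Phi_k(-\Theta)-\Phi_k(y-\Theta)].$$
As $y$ ranges over $[0,1]$, the function $\Phi_k(y-\Theta)$ takes the value $\Phi_k(0)$. It is continuous with mean zero, so it also takes the value 0. Hence the last condition in (4) holds with
$$s_k:=\frac{\Phi_k(0)}2\sim\frac{\log m_k}{4\tau}\sim\frac{\log n_k}{8\tau}.$$
Since $8\tau<60$, lemma 5.2 gives the lower bound. □
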